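# STRONGLY REGULAR STANDARD FORMS FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable problem may lose strong regularity when it is written in standard form. We ask whether auxiliary variables can restore it: is the problem locally the image of a strongly regular complementarity problem, under a map that respects the perturbations and, to first order, the feasible set? For strongly regular generalized equations over a polyhedral convex set, this is always so if and only if the set is simple. Indeed, every non-simplicial critical cone carries a monotone, strongly regular problem for which no number of auxiliary variables suffices. For minimization the outcome is different. A local minimizer of a regular, piecewise smooth function is tilt-stable if and only if it is the image, in the same sense, of the minimizer of a smooth, strongly convex function on an orthant. This result covers nonlinear programs and piecewise linear-quadratic composite problems that satisfy a constant rank condition.

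## 1. Introduction

We are concerned with inclusions

$$p\in f(x)+\partial\varphi(x),\tag{1.1}$$

in which $f$ is a $C^1$ map of $\mathbf R^n$ into itself, $\varphi$ is an extended-real-valued function, and $p$ is a small parameter. When $\varphi$ is the indicator of a closed convex set $C$, the operator $\partial\varphi$ is the normal cone map $N_C$, and (1.1) is the generalized equation of Robinson [19]. When $f=0$, it is the first-order condition for minimizing $\varphi-\langle p,\cdot\rangle$.

Robinson gave two tests for strong regularity that depend on a standard form. For complementarity problems, a Schur complement should be a P-matrix. For nonlinear programs, the active constraint gradients should be linearly independent and the strong second-order sufficient condition should hold. He ended with a warning. A certain problem over the cone $\eta\ge\|x\|_\infty$ is strongly regular when the cone is kept as an implicit constraint, but not when it is written out as inequalities. He concluded that the standard form can be an inadequate way to represent a problem.

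That example compares two particular formulations. It does not tell us whether the fault lies with the standard form or with the translation into it. To decide this we allow any number of new variables, and look for a complementarity problem

$$\pi'(w)^Tp\in F(w)+N_W(w),\qquad W=\mathbf R^k\times\mathbf R^l_+,\tag{1.2}$$

whose solutions are carried by $\pi$ onto those of (1.1). We call this a *lift*; the precise definition is in §2. There are two main results.

- *For equilibrium problems the defect can be incurable.* Over a polyhedral convex set, all strongly regular generalized equations have strongly regular lifts if and only if the set is simple (Theorem 3.2 and Corollary 3.3). A monotone problem in three variables, over Robinson's own cone, already has none.
- *For regular, piecewise smooth minimization problems it is always curable.* Every tilt-stable local minimizer has a lift that is a nonlinear program satisfying both of Robinson's conditions, with only nonnegativity constraints (Theorem 4.1). The original constraints may be curved and degenerate, and the objective may have kinks.

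Thus, within this class of minimization problems, Robinson's sufficient conditions become necessary once one is free to reformulate. Both results are local, and the lifts may be large.

In §2 we define lifts and construct a triangulation used throughout. Generalized equations over polyhedra are treated in §3, and minimization in §4. In §5 we apply the results to constant rank problems and give examples showing their limits. The appendix proves a theorem on piecewise linear isometries that is needed in §4.

We end the introduction with some comments on related work. Most later studies keep the formulation fixed and seek exact tests. These include the determinant criterion for polyhedra [20], the equivalence of strong regularity with the Aubin property [5], [15], and characterizations of tilt stability [18] without linear independence [2], [9]. Such tests show that degenerate problems can be stable, but do not remove the degeneracy. Kaibel and Walter [12] study the size of simple polytopes projecting onto a given one, and Levin, Kileel and Boumal [13] study the effect of smooth parametrizations on stationary points. Ding, Feng and Li [4] use a primal–dual lifting in Newton methods for degenerate polyhedral projection. Hempel, Goulart and Lygeros [10] realize every continuous piecewise affine map by a parametric linear program; there the parameter may enter the constraints, whereas in (1.2) its role is prescribed.

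Several of our tools are borrowed. Edge subdivisions go back at least to De Concini and Procesi [3], and the geometry of constant rank systems was studied by Lu [14]. Theorem 4.2 is related to the piecewise linear isometries of Zalgaller, Brehm and Akopyan (see [1], [16]), but it requires prescribed bounds on all pairs of points. Its proof uses Schoenberg's Gaussian kernel [22] and a gluing in the manner of Nash [17].

## 2. Lifts and triangulations

For $x\in\operatorname{dom}\varphi$ we put

$$d\varphi(x)(v)=\liminf_{t\downarrow0,\ v'\to v}\frac{\varphi(x+tv')-\varphi(x)}{t},\qquad \partial\varphi(x)=\{p\mid\langle p,\cdot\rangle\le d\varphi(x)\}.$$

Tangent cones are denoted by $T$. Positive definiteness or semidefiniteness of a nonsymmetric matrix refers to its symmetric part.

DEFINITION. Let $x_0$ solve (1.1) for $p=0$. A *lift* of (1.1) at $x_0$ is a problem (1.2), with $F$ of class $C^1$ and $\pi$ of class $C^2$, together with a solution $w_0$ for $p=0$ such that $\pi(w_0)=x_0$ and the following hold.

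(L1) $\pi'(w_0)$ maps $T_W(w_0)$ into $T_{\operatorname{dom}\varphi}(x_0)$.

(L2) There are arbitrarily small neighborhoods $U$ of $x_0$ and $V$ of $w_0$ such that, for all sufficiently small $p$, the solutions of (1.1) in $U$ are exactly the images under $\pi$ of the solutions of (1.2) in $V$.

The lift is *strongly regular* if $0\in F(w)+N_W(w)$ is strongly regular at $w_0$ in the sense of [19].

Condition (L1) holds whenever $\pi$ maps feasible points near $w_0$ to feasible points. The term $\pi'(w)^Tp$ is what results from adding $-\langle p,\pi(w)\rangle$ to an objective. Nonlinear constraints on $w$ would add nothing: a strongly regular Kuhn–Tucker system has linearly independent active gradients [5], [7, §5.3], so the active constraints can be taken as coordinates.

We recall three facts. Let $C$ be polyhedral and convex, and let $0\in f(x_0)+N_C(x_0)$. Put $A=f'(x_0)$ and let $D=T_C(x_0)\cap f(x_0)^\perp$ be the critical cone. Write $D=L\oplus K$, where $L$ is the lineality space and $K\subset L^\perp$ is pointed. Let $A_{11}$ be the compression of $A$ to $L$, and $A/A_{11}$ the Schur complement on $\operatorname{span}K$.

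(F1) [19, §2 and Appendix] For $x$ near $x_0$ and $y$ near $f(x_0)$, the conditions $-y\in N_C(x)$ and $-y\in N_{x_0+D}(x)$ are equivalent. Under strong regularity, if $B$ is $C^1$, the inclusion $B(x)p\in f(x)+N_C(x)$ has a locally unique, Lipschitzian solution $x_0+\xi(p)+o(|p|)$. Here $\xi(p)$ is the unique solution of the *reduced form* $B(x_0)p\in A\xi+N_D(\xi)$.

(F2) [19, Corollary 3.2] Strong regularity holds if $A_{11}$ is nonsingular and $A/A_{11}$ is positive definite. If $K$ is an orthant, it holds exactly when $A_{11}$ is nonsingular and $A/A_{11}$ is a P-matrix.

(F3) [20, Theorem 4.3], [19, Theorem A.4] Strong regularity holds exactly when the compressions of $A$ to the spans of the nonempty faces of $D$ all have determinants of the same nonzero sign. The determinant on $\{0\}$ is taken to be $1$.

A *fan* is a finite family of polyhedral convex cones that contains the faces of its members, any two of which meet in a common face. Its union is its *support*.

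A *triangulation* of a convex cone $K$ consists of generators $r_1,\dots,r_m$, the columns of a matrix $R$, and a reflexive, symmetric adjacency relation $\sim$, such that $R$ maps

$$Z=\{w\in\mathbf R^m_+\mid w_iw_j=0\text{ whenever }i\not\sim j\}$$

bijectively onto $K$. We denote the piecewise linear inverse by $\lambda:K\to Z$. A set of mutually adjacent indices is a *clique*; it generates a simplicial cone. The triangulation *refines* a fan with support $K$ if each such cone lies in a cone of the fan. In that case, for every cone $\sigma$ of the fan,

$$x\in\sigma\ \text{ and }\ \lambda_i(x)>0\quad\Longrightarrow\quad r_i\in\sigma.\tag{2.1}$$

LEMMA 2.1. *Every fan with convex support $K$ is refined by a triangulation for which there is a symmetric positive definite matrix $M$ with*

$$M_{ij}=\langle r_i,r_j\rangle\ \text{ if }i\sim j,\qquad M_{ij}>\langle r_i,r_j\rangle\ \text{ if }i\not\sim j.$$

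PROOF. Call a triangulation *good* if it has such a matrix, and write $Q=M-R^TR$. Then $Z=\{w\ge0\mid\langle w,Qw\rangle=0\}$. Goodness is preserved by rescaling the generators. The triangulation of $\mathbf R^n$ into orthants is good, with generators $\pm e_i$ and $M=I$.

Suppose that $1\sim2$ in a good triangulation, and introduce $r_0=r_1+r_2$. Define $\Lambda:\mathbf R^{m+1}\to\mathbf R^m$ by $\Lambda e_0=e_1+e_2$ and $\Lambda e_i=e_i$ for $i\ge 1$. Put

$$M'=\Lambda^TM\Lambda+\gamma(e_1e_2^T+e_2e_1^T).$$

The kernel of $\Lambda$ is spanned by $e_1+e_2-e_0$, on which the added form is positive. Hence $M'$ is positive definite for small $\gamma>0$.

The matrix $Q'=M'-(R\Lambda)^TR\Lambda$ is nonnegative with zero diagonal, and its zero set in the orthant is $\{w\ge0\mid w_1w_2=0,\ \Lambda w\in Z\}$. Since $\Lambda$ maps this set bijectively onto $Z$, we have a good triangulation refining the old one. Among the old indices, only the adjacency of $1$ and $2$ has changed.

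Now let $a$ be a linear functional. If $a(r_i)>0>a(r_j)$ for an adjacent pair, rescale so that $a(r_i+r_j)=0$ and subdivide that pair. This lowers the number of such pairs by one. After finitely many steps, $a$ takes opposite signs on no clique.

Do this for every functional in a fixed description of the cones of the fan by linear inequalities. Then (2.1) holds for all those cones. Deleting the generators outside $K$, and the corresponding rows and columns of $M$, completes the proof.

## 3. Generalized equations over polyhedral sets

In this section $C$ is polyhedral and convex, and we consider

$$p\in f(x)+N_C(x),\tag{3.1}$$

with $A$, $D$, $L$ and $K$ as in §2. A P-matrix reverses the sign of no nonzero vector. We first show that a trace of this property survives projection.

THEOREM 3.1. *Suppose that (3.1) is strongly regular at $x_0$ and has a strongly regular lift there. Then there do not exist faces $E,E'$ of $D$ and distinct points $x\in E$, $x'\in E'$ such that*

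$$\langle r,A(x-x')\rangle\le0\ \text{ for all }r\in E,\qquad \langle r,A(x-x')\rangle\ge0\ \text{ for all }r\in E'.\tag{3.2}$$

PROOF. Suppose that they exist, and put $p=Ax$, $p'=Ax'$. The reduced form of (3.1) has the solutions $x$ and $x'$ for these parameters. Since $L\subset E$, we have $p-p'\perp L$.

The reduced form of the lift is a mixed linear complementarity problem with a matrix $M$ and right-hand side $R^Tp$. Here $R$ consists of the relevant columns $r_j$ of $\pi'(w_0)$. By (L1), the columns belonging to free variables lie in $L$, and the others lie in $T_C(x_0)$. Let $\omega,\omega'$ be the solutions for $p,p'$. By (F1) and (L2), $R\omega=x$ and $R\omega'=x'$. In particular, $\Delta=\omega-\omega'$ is nonzero.

The free components of $M\Delta$ vanish, because $p-p'\perp L$. The free block of $M$ is nonsingular by (F2), so the sign-constrained part of $\Delta$ is nonzero. The Schur complement maps it to the sign-constrained part of $M\Delta$. This Schur complement is a P-matrix, so $\Delta_j(M\Delta)_j>0$ for some sign-constrained index $j$ [8].

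By symmetry we may assume that $\Delta_j>0$. Then $\omega_j>0$, and hence

$$(M\omega)_j=\langle r_j,p\rangle,\qquad (M\omega')_j\ge\langle r_j,p'\rangle .$$

Therefore $\langle r_j,p-p'\rangle\ge(M\Delta)_j>0$. But $E$ is a face of $T_C(x_0)$ containing $R\omega$, and $\omega_j>0$, so $r_j\in E$. This contradicts (3.2) and completes the proof.

The obstruction does not involve the size of the lift. The next theorem shows exactly which critical cones admit it.

THEOREM 3.2. (i) *Let (3.1) be strongly regular at $x_0$. Suppose that $K$ is simplicial, or that $A/A_{11}$ is positive definite; the latter holds whenever $A$ is symmetric. Then there is a strongly regular lift with $\pi$ affine and $\pi(W)=x_0+D$.*

(ii) *Suppose that $K$ is not simplicial. Keeping $x_0$ and $f(x_0)$ fixed, one can choose a positive semidefinite $A=f'(x_0)$ so that (3.1) is strongly regular at $x_0$ and has no strongly regular lift. Moreover, the set of all matrices $A$ for which these last two properties hold has nonempty interior.*

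PROOF. (i) By (F3), $A_{11}$ is nonsingular and $A/A_{11}$ has positive determinant on the span of each face of $K$. If $A$ is symmetric, Sylvester's criterion, applied along a maximal chain of faces, shows that $A/A_{11}$ is positive definite.

If $K$ is simplicial, a linear change of variables in (F1) gives the lift. Otherwise apply Lemma 2.1 to the fan of faces of $K$, and put $Q=M-R^TR$. On $W=L\times\mathbf R^m_+$ define

$$\pi(z,w)=x_0+z+Rw,\qquad F=\pi'^{\,T}(f\circ\pi)+(0,\gamma Qw).$$

Then $F(0)=0$, and (L1) holds. The Schur complement of $A_{11}$ in $F'(0)$ is $R^T(A/A_{11})R+\gamma Q$. For small $\gamma>0$ its quadratic form dominates that of $\gamma M$, so the lifted problem is strongly regular by (F2).

For small $p$, write the solution of (3.1) as $x_0+z+\xi$ with $z\in L$, $\xi\in K$, and put $w=\lambda(\xi)$. Since $Qw\ge0$ and $\langle w,Qw\rangle=0$, the pair $(z,w)$ solves (1.2). Both problems have locally unique solutions, so (L2) holds.

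(ii) We first find a face $E$ and an extreme ray $E'$ of $K$ such that $\operatorname{span}E+\operatorname{span}E'$ is not the span of a face. If there were none, then by induction every set of extreme rays would span the span of some face.

Since $K$ is not simplicial, there is a minimal dependence $\sum_Ia_ir_i=\sum_Ja_jr_j$ among generators of distinct extreme rays, with positive coefficients. Pointedness and extremality give $|I|,|J|\ge2$. The face with span $\operatorname{span}\{r_i\mid i\in I\}$ contains the common sum, and so contains each $r_j$, $j\in J$. This contradicts minimality.

Add $L$ to $E$ and to $E'$, so that they become faces of $D$. Let $G_0$ be the smallest face containing both. Then $S=\operatorname{span}E+\operatorname{span}E'$ is a proper subspace of $\operatorname{span}G_0$.

The set $E-E'$ has interior in $S$. We can therefore choose a unit vector $u=x-x'$, with $x\in E$ and $x'\in E'$, that lies in the span of a face $G$ only if $S\subset\operatorname{span}G$; that is, only if $G\supset G_0$. Choose a unit vector $v\in\operatorname{span}G_0$ orthogonal to $S$, and put

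$$A=I-uu^T+vu^T-uv^T.$$

The symmetric part of $A$ is $I-uu^T$, so all compressions of $A$ have nonnegative determinants. If the compression to $\operatorname{span}G$ were singular, its kernel would be spanned by $u$. Then $G\supset G_0$, while $Au=v$ would be orthogonal to $G$, which is impossible. By (F3), the problem is strongly regular. Since $A(x-x')=v\perp S$, condition (3.2) holds, and Theorem 3.1 excludes a strongly regular lift.

For the last assertion, choose functionals $e_1,e_2$ that are nonnegative on $D$ and vanish there exactly on $E$ and on $L$, respectively. For large $t$, the functional $e=te_1-e_2$ vanishes on $L$, is negative on $E\setminus L$, and is positive on $E'\setminus L$. For small $\epsilon>0$, the matrix $A_\epsilon=A+\epsilon eu^T$ still satisfies (F3), and $A_\epsilon u=v+\epsilon e$ has these same strict signs.

Any $A'$ near $A_\epsilon$ satisfies (F3), and there is a small $z\in L$ with $A'(u+z)\perp L$. The strict signs persist, so (3.2) holds for $A'$, $x+z$ and $x'$. This completes the proof.

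Call $C$ *simple* if each of its tangent cones is simplicial modulo its lineality space.

COROLLARY 3.3. *Every strongly regular generalized equation over the polyhedral convex set $C$ has a strongly regular lift, at the solution in question, if and only if $C$ is simple.*

PROOF. Faces of simplicial cones are simplicial, so sufficiency follows from Theorem 3.2(i). For necessity, apply (ii) with $f(x_0)=0$ at a point where simplicity fails.

We do not know whether the condition of Theorem 3.1 is also sufficient for an individual nonsymmetric matrix $A$.

## 4. Minimization problems

We now take $f=0$, and allow both the domain and the graph of $\varphi$ to have curved pieces.

DEFINITION. The function $\varphi$ is *piecewise smooth* at $x_0\in\operatorname{dom}\varphi$ if there are a fan $\Sigma$ with convex support $K$, and a homeomorphism $\Phi$ of a neighborhood of $0$ in $K$ onto a neighborhood of $x_0$ in $\operatorname{dom}\varphi$, such that:

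1. $\Phi(\xi)=x_0+\xi+o(|\xi|)$;
2. on each cone of $\Sigma$, both $\Phi$ and $\psi=\varphi\circ\Phi$ agree near $0$ with $C^2$ functions.

It is *regular* at $x_0$ if $d\varphi(x)$ is convex for every $x\in\operatorname{dom}\varphi$ near $x_0$.

Following [18], we call $x_0$ *tilt-stable* if, for some closed ball $B$ about $x_0$, the minimizer of $\varphi-\langle p,\cdot\rangle$ over $B$ is unique and Lipschitzian for small $p$, and equals $x_0$ for $p=0$.

THEOREM 4.1. *Let $\varphi$ be piecewise smooth and regular at a local minimizer $x_0$. The following are equivalent.*

(a) *The point $x_0$ is tilt-stable.*

(b) *The inclusion $p\in\partial\varphi(x)$ has a strongly regular lift at $x_0$.*

(c) *It has a lift at $x_0$, with $w_0=0$, given by the first-order conditions of a program*

$$\text{minimize }\ \theta(w)-\langle p,\pi(w)\rangle\quad\text{subject to }\ w\ge0,\tag{4.1}$$

*where $\theta$ is $C^2$, $\nabla\theta(0)=0$, and $\theta''(0)$ is positive definite. Moreover, $\theta(w)=\varphi(\pi(w))$ at the solution $w$ for each small $p$.*

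At $p=0$, the program (4.1) satisfies linear independence and the strong second-order sufficient condition.

To prove the theorem we shall copy $\varphi$ onto a union of faces of an orthant. The mixed second derivatives for nonadjacent variables are then at our disposal. They must be large enough to keep the solution on these faces, and yet leave the Hessian positive definite. The following result, proved in the appendix, reconciles the two requirements.

THEOREM 4.2. *Let $\Sigma$ be a fan with convex support $K$. Let $q:K\to\mathbf R$ agree on each cone with a quadratic form that is positive definite on the span of that cone. For $x,y$ in a common cone, put $[x,y]=q(x+y)-q(x)-q(y)$.*

*Let finitely many triples $(\sigma,\tau,b)$ be given, with $\sigma,\tau\in\Sigma$ and $b$ bilinear on $\operatorname{span}\sigma\times\operatorname{span}\tau$. Assume that for some $c>0$, and all $x\in\sigma$, $y\in\tau$,*

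$$q(x)+q(y)-b(x,y)\ge c|x-y|^2,\tag{4.2}$$

$$b(x,y)\le[x,y]\quad\text{if $x,y$ lie in a common cone.}\tag{4.3}$$

*Then there are a triangulation refining $\Sigma$ and a symmetric positive definite matrix $M$ such that $M_{ij}=[r_i,r_j]$ if $i\sim j$, and, for each triple,*

$$M_{ij}>b(r_i,r_j)\quad\text{if }\ i\not\sim j,\ r_i\in\sigma,\ r_j\in\tau .$$

PROOF OF THEOREM 4.1. That (c) implies (b) follows from (F2).

Assume (b). For small $p$, the inclusion has a locally unique, Lipschitzian solution. In particular, $x_0$ is an isolated stationary point, and so is the only minimizer on a small ball $B$. The minimizers of $\varphi-\langle p,\cdot\rangle$ on $B$ exist and tend to $x_0$ as $p\to0$. They are therefore stationary, and (a) follows.

Now assume (a), with $x_0=0$ and $\varphi(0)=0$. Put $J=\psi-\langle p,\Phi\rangle$. For $\rho\in\Sigma$, let $\psi_\rho$ and $J_\rho$ be $C^2$ representatives on $\rho$, and put $H_\rho=\psi_\rho''(0)$. We use $o(1)$ for quantities that tend to zero as $(\xi,p)\to0$.

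Since $K$ is convex, $\Phi$ differs from the identity by a map whose Lipschitz constant is $o(1)$. Consequently, for $x=\Phi(\xi)$, the domain of $d\varphi(x)$ is $\Phi'(\xi;T_K(\xi))$, and

$$d\varphi(x)(\Phi'(\xi;\eta))=\psi'(\xi;\eta)\qquad(\eta\in T_K(\xi)).\tag{4.4}$$

Thus $p\in\partial\varphi(x)$ exactly when $J'(\xi;\cdot)\ge0$ on $T_K(\xi)$. In this case we call $\xi$ *stationary*.

*Step 1: the critical cone.* The function $\psi'(0;\cdot)$ is nonnegative and convex. Its zero set $D$ is therefore convex, and meets each cone of $\Sigma$ in a face. These faces form a fan $\Sigma_D$ with support $D$.

For small $p$, all small stationary points lie in $D$. To see this, fix finitely many generators for each $\rho\in\Sigma$. A point $\xi\in\rho\setminus D$ is a nonnegative combination of them, in which some generator $g$ with $\psi'(0;g)>0$ has a positive coefficient. Then $-g\in T_\rho(\xi)$, and $J'(\xi;-g)=-\psi'(0;g)+o(1)<0$.

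*Step 2: the quadratic model.* Put $q(\xi)=\frac12\langle H_\rho\xi,\xi\rangle$ for $\xi\in\rho\cap D$, and $q=+\infty$ outside $D$. Then $\psi=q+o(|\xi|^2)$ on $D$. We show that $q$ is strongly convex by a convexification argument, as in [6].

The function $v(p)=\max_{x\in B}\{\langle p,x\rangle-\varphi(x)\}$ is convex. Near $0$ its gradient is the maximizer, which is Lipschitzian with some constant $\ell>0$. The maximizer for $tp$ is $\Phi(\xi_t)$, with $\xi_t\in D$ and $|\xi_t|=O(t)$. It follows that $t^{-2}v(tp)\to q^*(p)$ as $t\downarrow0$.

Hence $q^*$ is finite and $\frac\ell2|\cdot|^2-q^*$ is convex. Therefore $q^{**}$ is strongly convex, and the lower semicontinuous function $q\ge q^{**}$ is coercive. By [21, Corollary 3.47], each finite value $q^{**}(\xi)$ equals $\sum t_iq(\xi_i)$ for some convex combination $\xi=\sum t_i\xi_i$ with $t_i>0$. Strict convexity of $q^{**}$ forces $\xi_i=\xi$. Thus $q=q^{**}$.

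Consider all triples $(\sigma,\tau,b)$ with $\sigma,\tau\in\Sigma_D$, $\dim\sigma=\dim D$, and $b(x,y)=\langle H_\sigma x,y\rangle$. For $x\in\sigma$ and $y\in D$, strong convexity gives

$$q(y)\ge q(x)+\langle H_\sigma x,y-x\rangle+c|y-x|^2.$$

This is (4.2). It also gives (4.3), because $[x,y]=q'(x;y)$. Theorem 4.2 now supplies a triangulation of $D$ and a matrix $M$.

Any cone $\rho\cap D$ lies in such a $\sigma$, and the forms $H_\rho$ and $H_\sigma$ agree on its span. We therefore have, for every $\rho\in\Sigma$,

$$M_{ij}>\langle H_\rho r_i,r_j\rangle\quad\text{if }\ i\not\sim j,\ \ r_i\in\rho,\ \ r_j\in\operatorname{span}(\rho\cap D).\tag{4.5}$$

*Step 3: the lift.* For each clique $S$, including the empty one, let $\psi_S$ be a $C^2$ function of the variables $w_S$ that agrees with $\psi(Rw)$ for small $w\ge0$ supported in $S$. Define

$$\theta(w)=\sum_{S\text{ clique}}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\psi_{S'}(w_{S'})+\tfrac12\sum_{i\not\sim j}M_{ij}w_iw_j .$$

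By inclusion–exclusion, $\theta=\psi\circ R$ on $Z$ near $0$. No term of the double sum involves two nonadjacent variables. Hence $\nabla\theta(0)=0$ and $\theta''(0)=M$.

The same double sum, formed from $\Phi$ instead of $\psi$, defines a $C^2$ map $\pi$ with $\pi=\Phi\circ R$ on $Z$ near $0$. Since $\pi'(0)=R$, condition (L1) holds. Put $\Theta=\theta-\langle p,\pi\rangle$, so that $\Theta=J\circ R$ on $Z$ near $0$.

*Step 4: stationary points lift to solutions.* Let $\xi\in D$ be stationary, with $\xi$ and $p$ small, and put $w=\lambda(\xi)$. We claim that $\partial_j\Theta(w)\ge0$ for each $j$, with equality if $w_j>0$.

Fix $j$ and write $w=w'+\delta$, where $\delta$ consists of the components of $w$ not adjacent to $j$. If $\delta=0$, then $w+te_j\in Z$ for all $t\ge-w_j$, and the claim follows from stationarity.

Suppose that $\delta\ne0$, so that $w_j=0$. Put $\xi'=Rw'$ and $y=R\delta$. Since $w'+te_j\in Z$ for $t\ge0$,

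$$\partial_j\Theta(w')=J'(\xi';r_j).\tag{4.6}$$

The map $\Lambda=\Phi'(\xi';\cdot)$ is a piecewise linear homeomorphism of $T_K(\xi')$ onto its image, and $\Lambda-I$ has Lipschitz constant $o(1)$. By regularity and (4.4), the image is convex and $J'(\xi';\Lambda^{-1}(\cdot))$ is sublinear.

For all small $t\ge0$ we therefore have

$$\Lambda^{-1}(\Lambda y+t\Lambda r_j)=y+t\zeta\in T_\rho(\xi'),$$

with a fixed cone $\rho\ni\xi'$ and a fixed vector $\zeta=r_j+o(1)$. Sublinearity gives

$$J'(\xi';r_j)\ge\langle\nabla J_\rho(\xi'),\zeta\rangle.\tag{4.7}$$

For small $s>0$, the point $\xi'+sy=R(w'+s\delta)$ lies in $\rho$. By (2.1), $r_i\in\rho$ whenever $w_i>0$. It follows that $\xi\in\rho$, that $T_\rho(\xi')\subset T_\rho(\xi)$, and that $-y\in T_\rho(\xi)$. Hence $\zeta\in T_\rho(\xi)$, and stationarity yields $\langle\nabla J_\rho(\xi),\zeta\rangle\ge0$. Since $\xi=\xi'+y$, we obtain

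$$\langle\nabla J_\rho(\xi'),\zeta\rangle\ge-\langle H_\rho y,r_j\rangle+o(1)|\delta|.\tag{4.8}$$

Only finitely many closed cones can occur as $T_\rho(\xi)$. As $\zeta=r_j+o(1)$, we must also have $r_j\in T_\rho(\xi)$ once $(\xi,p)$ is small enough. Then $\xi+tr_j\in\rho\cap D$ for small $t>0$, so $r_j\in\operatorname{span}(\rho\cap D)$. Combining (4.5)–(4.8) gives

$$\partial_j\Theta(w)=\partial_j\Theta(w')+(M\delta)_j+o(1)|\delta|\ \ge\ \sum_i\delta_i\bigl(M_{ij}-\langle H_\rho r_i,r_j\rangle\bigr)+o(1)|\delta|\ >\ 0 .$$

This proves the claim.

For small $p$, the function $\Theta$ is strongly convex on a fixed ball about $0$, so (4.1) has at most one stationary point there. By (a), the original problem has a stationary point that tends to $x_0$ with $p$. Step 4 shows that every stationary point near $x_0$ is the image of the one stationary point of (4.1), and that the latter lies in $Z$. This proves (L2) and the equality of values, and completes the proof.

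## 5. Applications and examples

We first exhibit a large class of functions to which Theorem 4.1 applies. Let

$$\varphi=f_0+g\circ h,\tag{5.1}$$

where $f_0$ and $h$ are $C^2$, and $g$ is convex, piecewise linear-quadratic, and finite at $h(x_0)$. Choose affine functions $\ell_i$, vanishing at $h(x_0)$, such that near that point each polyhedral piece of $g$ is defined by some of the inequalities $\pm\ell_i\ge0$. Put $c_i=\ell_i\circ h$.

We say that the *constant rank condition* holds if each subfamily of the gradients $\nabla c_i$ has constant rank near $x_0$. This is automatic if $h$ is affine or $h'(x_0)$ is surjective. For a nonlinear program, with $g$ the indicator of $\mathbf R^s_-\times\{0\}$, it is the constraint qualification of Janin [11].

THEOREM 5.1. *Under the constant rank condition, the function (5.1) is piecewise smooth and regular at $x_0$. Hence a local minimizer $x_0$ is tilt-stable if and only if it has a lift (4.1) as in Theorem 4.1(c).*

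PROOF. Take $x_0=0$. Enlarge the family $\{c_i\}$ by linear functions whose gradients form a basis of a complement to the span of the $\nabla c_i(0)$. The constant rank condition is preserved. The hyperplanes $\nabla c_i(0)^\perp$ now divide $\mathbf R^n$ into a fan of pointed cones.

For each nonzero cone $\rho$ of this fan, choose $r_\rho$ in its relative interior, and put

$$X_\rho=\{x\mid c_i(x)=0\text{ for all $i$ with }\nabla c_i(0)\perp\rho\}.$$

By the constant rank theorem, $X_\rho$ is near $0$ a $C^2$ manifold with tangent space $\operatorname{span}\rho$. Let $P_\rho$ be a local $C^2$ retraction onto it.

The chains $\rho_1\subset\dots\subset\rho_k$ index the cones of the barycentric subdivision. For small $t_i\ge0$, define $\Phi(\sum t_ir_{\rho_i})=y_k$ by

$$y_0=0,\qquad y_i=P_{\rho_i}(y_{i-1}+t_ir_{\rho_i}).$$

The manifolds along a chain are nested, so a step with $t_i=0$ has no effect, and $\Phi$ is well defined. It is $C^2$ on each cone, with derivative equal to the identity at $0$. Thus $\Phi-I$ has a small Lipschitz constant near $0$, and $\Phi$ is a local homeomorphism of $\mathbf R^n$.

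Fix a function $c=c_i$ and a chain. Let $s$ be the last index with $\nabla c(0)\perp\rho_s$, or $s=0$ if there is none. Then $c\circ\Phi$ vanishes when $t_j=0$ for all $j>s$. Its derivatives with respect to these remaining $t_j$ are close to the numbers $\langle\nabla c(0),r_{\rho_j}\rangle$, which are nonzero and of one sign. It follows that

$$\operatorname{sign}c_i(\Phi(\xi))=\operatorname{sign}\langle\nabla c_i(0),\xi\rangle$$

for all $i$ and all small $\xi$.

Consequently $\Phi^{-1}(\operatorname{dom}\varphi)$ coincides near $0$ with the convex cone $\{\xi\mid h'(0)\xi\in T_{\operatorname{dom}g}(h(0))\}$. Each barycentric cone in it is mapped by $h\circ\Phi$ into a single piece of $g$. This proves piecewise smoothness, and shows that

$$d\varphi(0)(\xi)=f_0'(0)\xi+g'(h(0);h'(0)\xi),$$

which is convex in $\xi$. At a nearby point $x\in\operatorname{dom}\varphi$, the same hypothesis holds for those $\ell_i$ that vanish at $h(x)$. Therefore $d\varphi(x)$ is also convex, and the proof is complete.

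*Piecewise smoothness cannot be omitted.* Consider the strongly convex function

$$\varphi(x)=\tfrac12|x|^2+\tfrac14\max\{0,\ x_1^2+x_2^2-x_3^2\}.$$

Its minimizer $0$ is tilt-stable. The solution map $p\mapsto x(p)$ is positively homogeneous, so if there were a strongly regular lift, (F1) would make it piecewise linear.

However, for nonzero $x$ on the circular cone $x_1^2+x_2^2=x_3^2$, the fiber over $x$ is a nondegenerate segment, and the interiors of these segments fill an open set. On part of that open set the solution map would be linear of rank two, with image in the circular cone. This is impossible.

*Robinson's cone.* Let $K_n=\{(x,\eta)\in\mathbf R^n\times\mathbf R\mid\eta\ge\|x\|_\infty\}$. On $K_2$, take the linear map with matrix

$$A=\begin{bmatrix}1&1&0\\-3&1&0\\0&0&1\end{bmatrix}.$$

Its symmetric part is positive semidefinite, with kernel spanned by $(1,1,0)$. This vector lies in the span of no proper face, and $\det A=4$. By (F3), the inclusion $p\in Az+N_{K_2}(z)$ is strongly regular at $0$.

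For the opposite extreme rays $r=(1,1,1)$ and $r'=(-1,-1,1)$, the vector $A(r-r')=(4,-4,0)$ is orthogonal to both. By Theorem 3.1, this problem has no strongly regular lift.

If instead $A$ is any positive definite matrix, the inclusion $p\in Az+N_{K_n}(z)$ has a strongly regular lift at $0$. *The least possible number of sign-constrained variables is then exactly $2^n$*, although $K_n$ has only $2n$ facets.

For the lower bound, (L1) and (F1) show that the columns of $\pi'(w_0)$ belonging to these variables must generate $K_n$, which has $2^n$ extreme rays.

For the upper bound, use the generators $(2z-\mathbf 1,1)$, $z\in\{0,1\}^n$, and declare two of them adjacent when they are comparable componentwise. This is the standard triangulation of the cube. With $\kappa$ as in (A.1) below and $d=n$, put

$$Q_{zz'}=4|z-z'|^2-\kappa(0)+\kappa(z-z').$$

This entry is zero for comparable pairs, and at least $7$ for the others. The first two terms are affine in $z\in\{0,1\}^n$ for fixed $z'$, so they contribute nothing to the quadratic form on $\ker R$. By the property of $\kappa$ proved below, $Q$ is positive definite there. Hence $R^TR+\gamma Q$ is positive definite for small $\gamma>0$, and the proof of Theorem 3.2(i) applies.

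## Appendix. Proof of Theorem 4.2

We first need a version of Lemma 2.1 with estimates that are uniform under refinement.

PROPOSITION A.1. *Let $\Sigma$ be a fan with convex support $K\ne\{0\}$. There are constants $c,C>0$ such that, for each integer $k\ge1$, there are a triangulation refining $\Sigma$, with generators $x_\alpha$, and a symmetric matrix $N$ with the following properties.*

(i) *One has $c\le|x_\alpha|\le C$. Each generator has at most $C$ neighbors, all within distance $C/k$.*

(ii) *One has $N_{\alpha\beta}=\langle x_\alpha,x_\beta\rangle$ if $\alpha\sim\beta$, and $N_{\alpha\beta}\ge\langle x_\alpha,x_\beta\rangle+c|x_\alpha-x_\beta|^2$ otherwise.*

(iii) *The matrix $N-ck^{-2}I$ is positive semidefinite.*

PROOF. Take $R$, $Z\subset\mathbf R^m$ and $M$ from Lemma 2.1, and put $d=m-1$. All constants below are independent of $k$. The new indices are the integer vectors $\alpha\in Z$ with $\sum\alpha_i=k$, and $x_\alpha=R\alpha/k$.

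Let $\mathcal A$ be the set of functionals $a(\alpha)=\alpha_i+\dots+\alpha_j$, $1\le i\le j\le d$. Put $z_i(\alpha)=\alpha_1+\dots+\alpha_i$ for $i\le d$. Call $\alpha,\beta$ *close* if $|a(\alpha-\beta)|\le1$ for all $a\in\mathcal A$. Equivalently, $\zeta=z(\alpha)-z(\beta)$ belongs to $\pm\{0,1\}^d$.

The sets of mutually close integer points are the simplices of the usual Freudenthal subdivision of the simplex $\{w\ge0\mid\sum w_i=k\}$, which also subdivides each of its faces. Declare $\alpha\sim\beta$ if they are close and $\alpha+\beta\in Z$. This gives a triangulation refining $\Sigma$ and satisfying (i).

Let $\delta(\cdot)$ equal $1$ at zero and $0$ elsewhere. For $\zeta\in\mathbf Z^d$ and $s=\sum\zeta_i$, put

$$\kappa(\zeta)=\delta(\zeta)+\bigl\{2(d-|s|)_++2(d+1-|s|)_+-\delta(s)\bigr\}.\tag{A.1}$$

As a function of $s\in\mathbf Z$, the expression in braces has Fourier transform

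$$2\,\frac{\sin^2(d\omega/2)+\sin^2((d+1)\omega/2)}{\sin^2(\omega/2)}-1 .$$

This is nonnegative, since $|\sin(\omega/2)|\le|\sin(d\omega/2)|+|\sin((d+1)\omega/2)|$. Thus the matrix $(\kappa(z-z'))$, on any finite set of integer points, dominates the identity as a quadratic form. Also $\kappa\ge0$, and $\kappa(\zeta)=\kappa(0)-4|\zeta|^2$ for $\zeta\in\pm\{0,1\}^d$.

With $\zeta=z(\alpha)-z(\beta)$, define

$$\begin{aligned}P_{\alpha\beta}={}&4|\zeta|^2-\kappa(0)+\kappa(\zeta)+\kappa(0)\sum_{a\in\mathcal A}\bigl\{a(\alpha-\beta)^2-1+\delta(a(\alpha-\beta))\bigr\}\\&+\frac1k\sum_{a\in\mathcal A}\sum_{t=1}^k\bigl\{(a(\alpha)-t)_+(t-a(\beta))_++(a(\beta)-t)_+(t-a(\alpha))_+\bigr\}.\end{aligned}$$

Every summand in braces is nonnegative, and vanishes for close pairs. For other pairs the first sum is at least $3$. Therefore $P_{\alpha\beta}=0$ for close pairs, and $P_{\alpha\beta}\ge4|\zeta|^2$ otherwise.

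We claim that for every vector $v=(v_\alpha)$, with $u=\sum v_\alpha\alpha$,

$$\langle v,Pv\rangle\ge|v|^2-C|u|^2.\tag{A.2}$$

Put $V=\sum v_\alpha$. Then $kV=\sum u_i$, so the constant terms of $P$ contribute $O(|u|^2)$. The term $\kappa(\zeta)$ contributes at least $|v|^2$, and the kernels $\delta(a(\alpha-\beta))$ are positive semidefinite.

The remaining terms can be grouped by $a\in\mathcal A$. Each group is a fixed multiple of $a(\alpha-\beta)^2$, together with the sum over $t$. Fix $a$ and put $g_t=\sum_\alpha v_\alpha(a(\alpha)-t)_+$. For integers $0\le j\le k$ we have $j^2=j+2\sum_{t=1}^k(j-t)_+$. Hence

$$\sum_{\alpha,\beta}v_\alpha v_\beta\,a(\alpha-\beta)^2=2V\Bigl(a(u)+2\sum_tg_t\Bigr)-2a(u)^2\ge-C|u|^2-\frac Ck|u|\sum_t|g_t| .$$

The sum over $t$ contributes

$$\frac2k\sum_tg_t\bigl(g_t-a(u)+tV\bigr)\ge\frac1k\sum_t\bigl(2g_t^2-C|u||g_t|\bigr).$$

Completing the square in each $g_t$ proves (A.2).

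Finally, let $N_{\alpha\beta}=k^{-2}(\langle\alpha,M\beta\rangle+\gamma P_{\alpha\beta})$. For a small fixed $\gamma>0$, inequality (A.2) and the positive definiteness of $M$ give (iii).

The equality in (ii) is immediate. In all cases $\langle\alpha,M\beta\rangle\ge\langle R\alpha,R\beta\rangle$. If $\alpha,\beta$ are not close, the inequality in (ii) follows from $P_{\alpha\beta}\ge4|\zeta|^2$. If they are close but $\alpha+\beta\notin Z$, then $|\alpha-\beta|\le C$, while $\langle\alpha,(M-R^TR)\beta\rangle$ is at least the smallest positive entry of $M-R^TR$. This completes the proof.

PROOF OF THEOREM 4.2. We use induction on $\dim K$, the case $K=\{0\}$ being trivial. Put $S=\{x\in K\mid 2q(x)=1\}$.

*Step 1: a local isometry.* Fix $a\in S$. We shall find a neighborhood $U$ of $a$ in $K$, a fan $\Sigma_a$ refining $\Sigma$, and a Lipschitzian map $f$ of $U$ into a Euclidean space, such that for $x,y\in U$,

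$$\begin{aligned}\langle f(x),f(y)\rangle&=[x,y]&&\text{if $x,y$ lie in a common cone of }\Sigma_a,\\ \langle f(x),f(y)\rangle&\ge b(x,y)&&\text{if }x\in\sigma,\ y\in\tau .\end{aligned}\tag{A.3}$$

Take $U$ so small that it meets only cones containing $a$. Let a bar denote orthogonal projection onto $a^\perp$. The cones $\bar\rho$, for $a\in\rho\in\Sigma$, form a fan with convex support $\bar K$ of dimension $\dim K-1$. For $x\in\rho\ni a$ define

$$\bar q(\bar x)=q(x)-\tfrac12[x,a]^2 .$$

This does not depend on the representative $x$, and is positive definite on each $\operatorname{span}\bar\rho$.

For each triple with $a\in\sigma\cap\tau$ and $b(a,a)=1$, put

$$\sigma_0=\{x\in\sigma\mid b(x,a)=[x,a]\},\qquad\tau_0=\{y\in\tau\mid b(a,y)=[a,y]\}.$$

By (4.3), these are faces of $\sigma$ and $\tau$ containing $a$. The form $\bar b(\bar x,\bar y)=b(x,y)-[x,a][a,y]$ is well defined on $\bar\sigma_0\times\bar\tau_0$, and

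$$\bar q(\bar x)+\bar q(\bar y)-\bar b(\bar x,\bar y)=q(x)+q(y)-b(x,y)-\tfrac12\bigl([x,a]-[y,a]\bigr)^2 .$$

Choosing representatives with $[x,a]=[y,a]$ proves (4.2) for $(\bar\sigma_0,\bar\tau_0,\bar b)$. If $\bar x,\bar y\in\bar\rho$, adding large multiples of $a$ puts both representatives in $\rho$, and this proves (4.3).

By induction, we obtain a triangulation of $\bar K$, with coordinates $\bar\lambda$ and matrix $\bar M$. Define

$$f(x)=\bigl([x,a],\ \bar M^{1/2}\bar\lambda(\bar x)\bigr)$$

on the union of the cones containing $a$. Let $\Sigma_a$ consist of the intersections of the cones of $\Sigma$ with the preimages of the cones of this triangulation. The first line of (A.3) holds by construction.

For the second line, only triples with $a\in\sigma\cap\tau$ matter. If $b(a,a)<1$, the inequality holds near $a$ by continuity. Otherwise put $e(x,y)=\langle f(x),f(y)\rangle-b(x,y)$. By (2.1), we can write

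$$x=sa+\sum s_ir_i,\qquad y=ta+\sum t_jr_j',$$

where $r_i\in\sigma$ and $r_j'\in\tau$ are fixed representatives of generators, $s_i=\bar\lambda_i(\bar x)$, and $t_j=\bar\lambda_j(\bar y)$. As $x,y\to a$, we have $s,t\to1$ and $s_i,t_j\to0$. Since $e(a,a)=0$,

$$e(x,y)=t\sum s_i\,e(r_i,a)+s\sum t_j\,e(a,r_j')+\sum s_it_j\,e(r_i,r_j').$$

The numbers $e(r_i,a)$ and $e(a,r_j')$ are nonnegative by (4.3). If both vanish, then $r_i\in\sigma_0$ and $r_j'\in\tau_0$, so that

$$e(r_i,r_j')=\bar M_{ij}-\bar b(\bar r_i,\bar r_j')\ge0 .$$

Every negative term in the last sum is thus dominated, near $a$, by a positive term in one of the first two sums. Shrinking $U$ gives (A.3).

*Step 2: gluing.* Cover $S$ by finitely many such neighborhoods $U_\nu$, with maps $f_\nu$. Let $\Sigma'$ be a common refinement of their fans. Choose Lipschitzian functions $\chi_\nu\ge0$ on $S$, supported in $U_\nu$, with $\sum\chi_\nu^2=1$. For $0<\epsilon<1$ and $x,y\in S$, put

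$$\Gamma(x,y)=1-\epsilon+\epsilon\sum_\nu\chi_\nu(x)\chi_\nu(y)e^{-d_\nu/\epsilon},\qquad d_\nu=\tfrac12|f_\nu(x)-f_\nu(y)|^2 .$$

This kernel is positive semidefinite, because the Gaussian kernel is. Moreover,

$$1-\Gamma=\frac\epsilon2\sum_\nu(\chi_\nu(x)-\chi_\nu(y))^2+\sum_\nu\chi_\nu(x)\chi_\nu(y)\,\epsilon\bigl(1-e^{-d_\nu/\epsilon}\bigr).$$

We use the bounds $t-t^2/(2\epsilon)\le\epsilon(1-e^{-t/\epsilon})\le t$ for $t\ge0$, and $1-C|x-y|^2\le\sum\chi_\nu(x)\chi_\nu(y)\le1$.

For $x\in\sigma$ and $y\in\tau$, (A.3) gives $d_\nu\le1-b(x,y)$ in every term that occurs, and $1-b(x,y)\ge0$ by (4.2). For $x,y$ in a common cone of $\Sigma'$, it gives $d_\nu=1-[x,y]=O(|x-y|^2)$. Consequently

$$\Gamma(x,y)\ge b(x,y)-C\epsilon|x-y|^2\qquad(x\in\sigma,\ y\in\tau),\tag{A.4}$$

$$|\Gamma(x,y)-[x,y]|\le C\bigl(\epsilon+|x-y|^2/\epsilon\bigr)|x-y|^2\qquad(x,y\text{ in a common cone of }\Sigma').\tag{A.5}$$

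Extend $\Gamma$ to $K\setminus\{0\}$ by positive homogeneity in each argument. It remains positive semidefinite, and (A.4) and (A.5) hold on any compact subset of $K\setminus\{0\}$ with a suitable $C$. Neither $C$ nor $\Sigma'$ depends on $\epsilon$.

*Step 3: removal of the error.* For a small fixed $\eta>0$, the data

$$q-\tfrac\eta2|\cdot|^2,\qquad b-\eta\langle\cdot,\cdot\rangle$$

still satisfy the hypotheses of the theorem. Apply Steps 1 and 2 to these data, and apply Proposition A.1 to the resulting fan $\Sigma'$, with $k\ge1/\epsilon$. Define

$$M_{\alpha\beta}=\Gamma(x_\alpha,x_\beta)+\eta N_{\alpha\beta}+Y_{\alpha\beta},$$

where $Y_{\alpha\beta}=[x_\alpha,x_\beta]-\eta\langle x_\alpha,x_\beta\rangle-\Gamma(x_\alpha,x_\beta)$ for $\alpha\sim\beta$, and $Y_{\alpha\beta}=0$ otherwise. Here the bracket refers to the original $q$. Thus $M$ has the required entries on adjacent pairs.

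By (A.5) and (i), the entries of $Y$ are $O(\epsilon k^{-2})$, and each row has a bounded number of nonzero entries. Hence $\|Y\|\le C\epsilon k^{-2}$. By (iii), $M$ is positive definite when $\epsilon$ is small.

Finally, for nonadjacent $x_\alpha\in\sigma$ and $x_\beta\in\tau$, (A.4) and (ii) give

$$M_{\alpha\beta}\ge b(x_\alpha,x_\beta)+(\eta c-C\epsilon)|x_\alpha-x_\beta|^2>b(x_\alpha,x_\beta)$$

when $\epsilon$ is small. This completes the proof.
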